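\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cd}{{\mathcal D}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\cx}{{\mathcal X}}
\newcommand{\cy}{{\mathcal Y}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\f}{{\mathbf f}}
\newcommand{\g}{{\mathbf g}}
\newcommand{\h}{{\mathbf h}}
\newcommand{\e}{{\mathbf e}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\vomega}{{\boldsymbol{\omega}}}
\newcommand{\valpha}{{\boldsymbol{\alpha}}}
\newcommand{\vbeta}{{\boldsymbol{\beta}}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\complex}{{\mathbb C}}
\newcommand{\sphere}{{\mathbb S}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A Short Proof of the Learning Bound for Random Features}
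\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Daniely, Frostig, Gupta
and Singer on learning with a random feature scheme (RFS). The argument takes
place on a fixed list of examples. There, the target is a finite kernel
expansion, whose values and squared norm are both {\em linear} in the kernel.
No integral representation of the target is needed, and no generalization
theorem is quoted. The proof treats all output dimensions at once. It also
sharpens the bound, since the norm of the scheme drops out of the term that
depends on the sample size.
\end{abstract}

\section{Introduction}
Random features, introduced by Rahimi and Recht~\cite{RR07,RR08}, replace a
kernel by an average of simple random kernels, and thereby turn a kernel method
into a linear one. Daniely, Frostig, Gupta and Singer~\cite{DFGS} constructed
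such features for compositional kernels. Their main guarantee
\cite[Theorem~5]{DFGS} concerns regularized loss minimization with $m$ examples
and $q$ features of magnitude at most $C$. It says that the learned predictor
competes with the unit ball of the kernel space, up to an error of order
$C/\sqrt m+C/\sqrt q$.

The proof in~\cite{DFGS}, written for scalar outputs, rests on two quoted
results. The first is the oracle inequality for regularized loss
minimization~\cite[Corollary~13.8]{SB14}, which comes from the theory of
stability~\cite{BE02}. It calls for a competitor that does not depend on the
sample and has a small population loss. The second is the description of a
kernel space and its norm through an arbitrary feature map. It is used once to
lift the target to a square integrable function on the space of features, and
again to bound the norm of the competitor obtained by sampling that function.
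Daniely's later analysis of stochastic gradient descent~\cite{D19} uses the same
lift. Other analyses~\cite{Bach17,RuRo17,LTOS21} obtain finer rates that depend
on the spectrum of the kernel, with heavier tools such as operator
concentration.

In this paper we prove the theorem directly, by fixing the examples first and
averaging over them last. A leave-one-out inequality holds for every list of
examples, so it allows a competitor that depends on the list. This makes the
competitor easy to find: we expand the target over the listed points, {\em keep
the coefficients, and change the kernel}. The only tools are the reproducing
property and the growth of a strongly convex function away from its minimum.

The ingredients have precedents. The leave-one-out inequality is of the kind
proved by Zhang~\cite{Zhang03}, and the calculation behind it also appears in
Bousquet and Elisseeff~\cite{BE02}. Dai et al.~\cite{Dai14} compare exact and
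random kernel expansions with common coefficients in their study of stochastic
gradients. The factor $1/\sqrt q$ comes, as in~\cite{DFGS}, from the variance of
an average. Our contribution is the combination, which replaces both quoted
results by a few lines and gives a stronger conclusion.

Sec.~\ref{sec:background} fixes notation, and Sec.~\ref{sec:learning} states and
proves the learning theorem. The two remaining sections are supplements on the
constant $C$. In Sec.~\ref{sec:sphere} we condense the lower bound
of~\cite{DFGS} for the sphere, and in Sec.~\ref{sec:comp} we apply the theorem
to compositional kernels.

\section{Background and notation}\label{sec:background}
We write $|\cdot|$ for the Euclidean norm. A {\em kernel} on $\cx$ is a
symmetric positive semi-definite function $\kappa:\cx\times\cx\to\reals$. It is
{\em normalized} if it equals $1$ on the diagonal. Its space $\ch^t_\kappa$ is
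the real Hilbert space of functions $\f:\cx\to\reals^t$ that contains every
function $\kappa(\cdot,\x)\ba$, for $\x\in\cx$ and $\ba\in\reals^t$, and has the
{\em reproducing property}
$\inner{\f,\kappa(\cdot,\x)\ba}_\kappa=\inner{\f(\x),\ba}$. Bilinearity and the
Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:rep}
\Big\|\sum_j\kappa(\cdot,\x_j)\ba_j\Big\|_\kappa^2
 =\sum_{i,j}\kappa(\x_i,\x_j)\inner{\ba_i,\ba_j}
\qquad\mbox{and}\qquad
|\f(\x)|^2\le\kappa(\x,\x)\,\|\f\|_\kappa^2\,.
\end{equation}

Suppose that $G$ is the sum of a convex function on a Hilbert space and
$\gamma\|\cdot\|^2$, and that $\h$ minimizes $G$. Then, for every $\f$,
\begin{equation}\label{eq:growth}
\gamma\|\f-\h\|^2\le G(\f)-G(\h)\,.
\end{equation}
To see this, divide by $s\in(0,1)$ and let $s\to0$ in
\[
0\le G(\h+s(\f-\h))-G(\h)\le s\,(G(\f)-G(\h))-\gamma s(1-s)\|\f-\h\|^2\,.
\]

\section{Learning with random feature schemes}\label{sec:learning}
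We use the setting of~\cite{DFGS}. An RFS for a normalized kernel $k$ consists
of a probability space $(\Omega,\mu)$ and a measurable map
$\psi:\Omega\times\cx\to\complex$ with
$\E_{\omega\sim\mu}\psi(\omega,\x)\overline{\psi(\omega,\x')}=k(\x,\x')$ for all
$\x,\x'$. It is {\em $C$-bounded} if $|\psi|\le C$. Taking $\x=\x'$ shows that
$C\ge1$, and a $1$-bounded scheme is called {\em norm-efficient}. A draw
$\vomega=(\omega_1,\ldots,\omega_q)\sim\mu^q$ defines the random kernels
\[
k_r(\x,\x')=\mathrm{Re}\big(\psi(\omega_r,\x)\overline{\psi(\omega_r,\x')}\big)
\qquad\mbox{and}\qquad
k_\vomega=\frac1q\sum_{r=1}^qk_r\,.
\]
Thus $k_1,\ldots,k_q$ are i.i.d.\ with mean $k$, and $k_r(\x,\x)\le C^2$.

Fix a distribution $\cd$ on $\cx\times\cy$ and a measurable loss
$\ell:\reals^t\times\cy\to\reals_+$ that is convex and $\rho$-Lipschitz in its
first argument. Convexity is left implicit in~\cite{DFGS}. It is a hypothesis of
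the oracle inequality quoted there, and Example~\ref{ex:convex} shows that the
theorem fails without it. Put $L_\cd(\f)=\E_{(\x,y)\sim\cd}\ell(\f(\x),y)$.
Given $\lambda>0$ and a sample $S=((\x_i,y_i))_{i=1}^m\sim\cd^m$ independent of
$\vomega$, the learner returns the minimizer $\hat\f_\vomega$ of
\[
L_S^\lambda(\f)=\frac1m\sum_{i=1}^m\ell(\f(\x_i),y_i)+\lambda\|\f\|^2_{k_\vomega}
\]
over $\ch^t_{k_\vomega}$. This minimizer exists and is unique, as the objective
is continuous and strongly convex.

\begin{theorem}[Learning with RFS]\label{thm:learn}
If $\psi$ is a $C$-bounded RFS for $k$, then every $\f^\star\in\ch^t_k$
satisfies
\begin{equation}\label{eq:main}
\E_\vomega\E_SL_\cd(\hat\f_\vomega)\le L_\cd(\f^\star)+\lambda\|\f^\star\|_k^2
 +\frac{\rho^2}{2\lambda m}+\frac{\rho C\|\f^\star\|_k}{\sqrt q}\,.
\end{equation}
\end{theorem}

The first assertion of~\cite[Theorem~5]{DFGS} is~\eqref{eq:main} with the larger
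term $2\rho^2C^2/(\lambda m)$ in place of $\rho^2/(2\lambda m)$. Substituting
$\lambda=\sqrt2\rho C/(B\sqrt m)$, where $B>0$, gives its second assertion,
\[
\E_\vomega\E_SL_\cd(\hat\f_\vomega)\le\inf_{\|\f^\star\|_k\le B}L_\cd(\f^\star)
 +\frac{\sqrt8\rho BC}{\sqrt m}+\frac{\rho BC}{\sqrt q}\,.
\]
If we take $\lambda=\rho/(B\sqrt{2m})$ in~\eqref{eq:main} instead, the middle
term improves to $\sqrt2\rho B/\sqrt m$. Hence a large $C$ can be compensated by
more features alone, with no additional examples.

\begin{proof}
Fix $m+1$ examples $(\x_0,y_0),\ldots,(\x_m,y_m)$, and write
$\ell_i(\f)=\ell(\f(\x_i),y_i)$. On $\ch^t_{k_\vomega}$ define
\[
F(\f)=\sum_{i=0}^m\ell_i(\f)+\lambda m\|\f\|^2_{k_\vomega}\,.
\]
Let $\h$ minimize $F$ and let $\h_i$ minimize $F-\ell_i$. Then $\h_i$ is the
learner's output on the $m$ examples other than the $i$th.

\medskip\noindent{\em Leaving one example out.}
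Add the inequalities~\eqref{eq:growth} for $F$ at $\h_i$ and for $F-\ell_i$ at
$\h$. With the Lipschitz condition and~\eqref{eq:rep}, we get
\[
2\lambda m\|\h_i-\h\|^2_{k_\vomega}\le\ell_i(\h_i)-\ell_i(\h)
 \le\rho\sqrt{k_\vomega(\x_i,\x_i)}\;\|\h_i-\h\|_{k_\vomega}\,.
\]
The middle expression is therefore at most
$\rho^2k_\vomega(\x_i,\x_i)/(2\lambda m)$. Since $\sum_i\ell_i(\h)\le\min F$ and
$\E_\vomega k_\vomega(\x_i,\x_i)=1$, it follows that
\begin{equation}\label{eq:loo}
\E_\vomega\sum_{i=0}^m\ell_i(\h_i)\le\E_\vomega\min F+(m+1)\frac{\rho^2}{2\lambda m}\,.
\end{equation}

\noindent{\em Changing the kernel.}
Let $\sum_{j=0}^mk(\cdot,\x_j)\ba_j$ be the orthogonal projection of $\f^\star$
onto the finite-dimensional space of functions of this form. Its norm is at most
$\|\f^\star\|_k$, and by the reproducing property it agrees with $\f^\star$ at
every $\x_i$. For any kernel $\kappa$, put
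\[
\g_\kappa=\sum_{j=0}^m\kappa(\cdot,\x_j)\ba_j\in\ch^t_\kappa\,.
\]
Both $\g_\kappa(\x_i)$ and, by~\eqref{eq:rep}, $\|\g_\kappa\|^2_\kappa$ are
linear in $\kappa$. So every random kernel $\kappa$ with mean $k$ has
$\E\g_\kappa(\x_i)=\f^\star(\x_i)$ and
$\E\|\g_\kappa\|^2_\kappa\le\|\f^\star\|_k^2$. In particular,
$\g_{k_\vomega}(\x_i)$ is the average of the $q$ i.i.d.\ vectors
$\g_{k_r}(\x_i)$, each with mean $\f^\star(\x_i)$. Using~\eqref{eq:rep} again,
\[
\E_\vomega|\g_{k_\vomega}(\x_i)-\f^\star(\x_i)|^2
 \le\frac1q\E_\vomega|\g_{k_1}(\x_i)|^2
 \le\frac{C^2}q\E_\vomega\|\g_{k_1}\|^2_{k_1}
 \le\frac{C^2\|\f^\star\|_k^2}q\,.
\]
The Lipschitz condition and Jensen's inequality now give
\begin{equation}\label{eq:comp}
\E_\vomega\min F\le\E_\vomega F(\g_{k_\vomega})
 \le\sum_{i=0}^m\Big(\ell_i(\f^\star)+\frac{\rho C\|\f^\star\|_k}{\sqrt q}\Big)
 +\lambda m\|\f^\star\|_k^2\,.
\end{equation}

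Finally, draw the $m+1$ examples independently from $\cd$. As $\h_i$ is trained
without example $i$, each $\ell_i(\h_i)$ has mean
$\E_\vomega\E_SL_\cd(\hat\f_\vomega)$, while each $\ell_i(\f^\star)$ has mean
$L_\cd(\f^\star)$. Substituting~\eqref{eq:comp} into~\eqref{eq:loo}, taking
expectations and dividing by $m+1$ yields~\eqref{eq:main}.
\end{proof}

We close the section by checking that convexity cannot be dropped, even from the
weaker bound of~\cite{DFGS}. The example borrows the use of dimension $2^m$ from
Shalev-Shwartz et al.~\cite{SSSS10}.

\begin{example}[A non-convex loss]\label{ex:convex}
Let $\cx$ be a single point and let $\psi=k=1$, so that predictors are vectors
$\bv\in\reals^t$ with the Euclidean norm. Take $q=m>1024$, $t=2^m$ and
$\lambda=1/\sqrt m$. The label $y$ is a uniformly random subset of
$\{1,\ldots,t\}$, and $\ell(\bv,y)$ is the distance from $\bv$ to the set
$\{\e_j:j\in y\}\cup\{2\e_1\}$. Here $\rho=C=1$, and for $\f^\star=2\e_1$ the
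bound of~\cite{DFGS} equals $8/\sqrt m<1/4$.

Since $\lambda<1/2$, we have
$L_S^\lambda(\bv)\ge\max(1-|\bv|,0)+\lambda|\bv|^2\ge\lambda$, and the last
inequality is strict unless $|\bv|=1$. With probability
$1-(1-2^{-m})^t>1/2$, the $m$ labels share an element $j$, so that
$L_S^\lambda(\e_j)=\lambda$. In that event every minimizer is a unit vector with
zero empirical loss, and hence a standard basis vector. Each such vector has
$L_\cd\ge1/2$. The expected loss of the learner thus exceeds $1/4$.
\end{example}

\section{Random feature schemes for the sphere}\label{sec:sphere}
The last term of~\eqref{eq:main} favors schemes with a small $C$. For the inner
product on the sphere, \cite[Theorem~6]{DFGS} limits how small $C$ can be. The
proof below uses the same linearity observation as the original one. It bounds
the real and imaginary parts separately, which avoids selecting a nearly
extremal feature and direction. In this form it is the classical argument for
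Grothendieck's theorem on subspaces of $L^\infty$~\cite[Theorem~5.2]{Rudin}.

\begin{theorem}
If $k(\x,\x')=\inner{\x,\x'}$ on $\sphere^{d-1}$ has a $C$-bounded RFS, then
$C\ge\sqrt{d/2}$.
\end{theorem}

\begin{proof}
Write $(\psi(\omega,\e_j))_{j=1}^d=\valpha+i\vbeta$ with random vectors
$\valpha,\vbeta\in\reals^d$. For each unit vector $\x$, expanding the square
gives $\E|\psi(\omega,\x)-\sum_jx_j\psi(\omega,\e_j)|^2=1-2+1=0$. Hence, almost
surely, $\inner{\valpha,\x}$ and $\inner{\vbeta,\x}$ are the real and imaginary
parts of $\psi(\omega,\x)$, and are at most $C$. Taking the supremum over a
countable dense set of unit vectors, we get $|\valpha|,|\vbeta|\le C$ almost
surely. Therefore $d=\sum_jk(\e_j,\e_j)=\E(|\valpha|^2+|\vbeta|^2)\le2C^2$.
\end{proof}

\section{Random feature schemes for compositional kernels}\label{sec:comp}
For completeness, we recall the construction of~\cite{DFGS} and their reason for
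its correctness. A {\em skeleton} is a finite directed acyclic graph with one
output node. Each input node $u$ carries a normalized kernel $k^u$ on one
coordinate of $\cx=\cx_1\times\cdots\times\cx_n$, together with an RFS that we
take to be norm-efficient. Every other node $v$ carries a probability
distribution $(p^v_l)_{l\ge0}$ and the kernel
\begin{equation}\label{eq:skel}
k^v=\sum_{l\ge0}p^v_l\Big(\frac1{|\mathrm{in}(v)|}\sum_{u\in\mathrm{in}(v)}k^u\Big)^l\,,
\end{equation}
where $\mathrm{in}(v)$ is its set of in-neighbors. To sample a feature at $v$,
draw $l\sim p^v$ and multiply $l$ independent features, each sampled at a
uniformly chosen in-neighbor. The product has modulus at most $1$. By induction
and independence, its expected product with its own conjugate, at $\x$ and $\x'$
respectively, is the $l$th power in~\eqref{eq:skel} when $l$ is given. Averaging
over $l$, we obtain a norm-efficient RFS for $k^v$. Theorem~\ref{thm:learn} with
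$C=1$ gives the following.

\begin{corollary}
Let $k$ be the kernel at the output node, and let $B>0$. With the features above
and $\lambda=\rho/(B\sqrt{2m})$,
\[
\E_\vomega\E_SL_\cd(\hat\f_\vomega)\le\inf_{\|\f^\star\|_k\le B}L_\cd(\f^\star)
 +\rho B\Big(\sqrt{\frac2m}+\frac1{\sqrt q}\Big)\,.
\]
\end{corollary}

\end{document}
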